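# MINIMAX PAC SAMPLE COMPLEXITY OF CVAR-CONSTRAINED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many control tasks call for good average performance together with a limit on rare, severe losses. We determine, up to logarithmic factors, how many episodes such a task takes to learn when the limit is a Conditional Value-at-Risk (CVaR) constraint in a tabular MDP. For risk level $\alpha$, threshold $\tau$ and accuracy $\varepsilon<\tau$, the best previous guarantee is $\widetilde{\mathcal O}(\frac{S^2AH^4\tau}{\alpha^2\varepsilon^3}+\frac{SAH^5\tau}{\alpha^2\varepsilon^4}+\frac{H^7\tau}{\zeta^2\alpha^2\varepsilon^3})$, and it requires a known Slater margin $\zeta$. Our polynomial-time algorithm needs no margin and uses $\widetilde{\mathcal O}(\frac{SAH}{\varepsilon^2}(f^*+\frac{\tau}{\alpha}))$ episodes, where $f^*\le H$ is the optimal cost. There is no lower-order term. Given a margin at the optimal Value-at-Risk (VaR), it returns an exactly feasible policy after $\widetilde{\mathcal O}(\frac{SAH^3\tau}{\alpha\zeta^2\varepsilon^2})$ episodes. We prove matching lower bounds for both rates. We also show that the ordinary Slater condition gives no finite sample bound for exact feasibility.

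## 1 INTRODUCTION

In portfolio management or robot navigation, a policy with low average cost may still be unacceptable because of its worst outcomes. A common measure of those outcomes is

$$\mathrm{CVaR}_\alpha(X)=\min_{\nu\in\mathbb R}\Big\{\nu+\tfrac1\alpha\mathbb E[(X-\nu)^+]\Big\},\qquad \alpha\in(0,1], \tag{1}$$

where the VaR is a minimizer (Rockafellar & Uryasev, 2000). CVaR-constrained reinforcement learning (RL) minimizes one cumulative cost in expectation while keeping the CVaR of another below $\tau$.

Anonymous (2027) gave the first finite-sample analysis of this problem. That paper proves the three-term upper bound quoted above, and an $\Omega(SAH^2/(\alpha\varepsilon^2))$ lower bound for $\alpha\ge1/100$ and $\tau\approx(H-2)/2$. It leaves the gap between them open.

Three obstacles stand in the way of closing it. First, learning a separate subproblem for every VaR candidate multiplies the cost by the number of candidates. Second, the usual primal-dual analysis pays for the size of the Lagrange multiplier. Third, the same samples are reused at every step and every level of accumulated cost, so estimated values depend on the data that evaluate them. Uniform model estimation handles this dependence, but costs extra factors of $S$ and $1/\varepsilon$.

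Our algorithm CVaR-DPS (dyadic planning and selection) chooses one VaR candidate optimistically in each round. It combines the two criteria with weights in $[0,1]$. It plans on a binary partition of the horizon, using a different portion of the data at each scale.

We obtain the following results. Complete proofs are in the Appendix.

1. Without Slater's condition, $\widetilde{\mathcal O}(\frac{SAH}{\varepsilon^2}(f^*+\frac{\tau+\varepsilon}{\alpha}))$ episodes suffice for every $\varepsilon\in(0,H]$. This is at most $\widetilde{\mathcal O}(SAH^2/(\alpha\varepsilon^2))$, which closes the gap.
2. Theorem 6.1 allows separate tolerances for the objective and the constraint, including zero violation when a margin is known.
3. Theorem 7.1 matches this bound, up to logarithms, in $S,A,H,\alpha,\tau$, the optimal cost, the margin and both tolerances.
4. Theorem 7.2 shows that the existence of a strictly feasible policy cannot replace a margin at the optimal VaR.

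## 2 RELATED WORK

**CVaR-Constrained RL.** Chow et al. (2018) prove asymptotic convergence to local optima. Ren et al. (2026) rewrite spectral risk constraints as expectation constraints on an augmented state. The closest work is Anonymous (2027), from which we take the problem, the grid of VaR subproblems and the use of a margin at a single VaR.

**RL with CVaR Objectives.** State augmentation goes back to Bäuerle & Ott (2011). Bastani et al. (2022) and Wang et al. (2023) combine it with rounding. Wang et al. obtain the optimal dependence on $\alpha$ from the small variance of the shortfall, under a density assumption that Chen (2026) removes. We use the same variance effect. These works have no constraint, and Chen's regret bound retains an $S^2AH/\alpha$ term.

**Expectation Constraints.** Vaswani et al. (2022) give minimax rates with a generative model, and we use their device of tightening the threshold. For online, time-inhomogeneous MDPs, Liu et al. (2025) obtain $\widetilde{\mathcal O}(SAH^3/\varepsilon^2)$ episodes under relaxed feasibility and $\widetilde{\mathcal O}(SAH^5/(\zeta^2\varepsilon^2))$ under exact feasibility. Applied directly to a VaR subproblem, these bounds replace $S$ by the number of augmented states.

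**Data Reuse.** Doubling blocks and a union bound over update histories are due to Zhang et al. (2024), who have independent data at each step. Our histories also record failed comparisons with held-out data, following the description-length idea of Dwork et al. (2015). Our planner uses the indexing of Fenwick (1994). Chen et al. (2026) use a dyadic decomposition of value differences for discounted MDPs with a generative model.

## 3 PROBLEM FORMULATION

The MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. Playing a pair $e=(s,a)$ produces a next state, a performance cost $z\in[0,1]$ and a risk cost $c\in[0,1]$. Their joint law is unknown and depends only on $e$. We do not require the three to be independent.

For a randomized, history-dependent policy $\pi$, let $f(\pi)=\mathbb E_\pi\sum_{h=1}^Hz_h$ and $C^\pi=\sum_{h=1}^Hc_h$. Given $\tau\in[0,H]$, the problem is

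$$\min_\pi f(\pi)\quad\text{s.t.}\quad \mathrm{CVaR}_\alpha(C^\pi)\le\tau .$$

We assume it is feasible, and write $\pi^*$ for an optimal policy and $f^*=f(\pi^*)$. A *mixture* draws one of its component policies at the start of the episode.

**Definition 3.1** (PAC Solution). A policy is an *$(\varepsilon_1,\varepsilon_2)$-solution* if $f(\pi)\le f^*+\varepsilon_1$ and $\mathrm{CVaR}_\alpha(C^\pi)\le\tau+\varepsilon_2$.

**Definition 3.2** (Margin). Let $g_\nu(\pi)=\nu+\frac1\alpha\mathbb E[(C^\pi-\nu)^+]-\tau$. An instance has *margin* $\zeta\ge0$ if $g_\nu(\pi^*)\le0$ and $g_\nu(\pi')\le-\zeta$ for some $\nu$ and some policy $\pi'$.

Every feasible instance has margin $0$, and always $\zeta\le\tau$. A positive margin is the counterpart, on the original MDP, of Assumption 5.2 in Anonymous (2027). We take $\varepsilon_1\in(0,H]$ and $\varepsilon_2\in[0,H]$, and define the effective constraint tolerance

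$$\bar\varepsilon=\varepsilon_2+\zeta\varepsilon_1/H .$$

## 4 STATE AUGMENTATION AND OPTIMISTIC BACKUPS

Fix a mesh $\xi$ with $1/\xi$ an integer. Round both observed costs down to multiples of $\xi$. An *outcome* is the resulting triple $o=(s',\tilde z,\tilde c)$, and $P_e$ is its law.

Let $\mathcal Y=\{0,\xi,\dots,H\}$. An augmented state $x=(s,u,y)\in\mathcal X=\mathcal S\times\mathcal Y^2$ records both rounded cumulative costs. It starts at $x_1=(s_1,0,0)$ and moves to

$$x\oplus o=\big(s',\,(u+\tilde z)\wedge H,\,(y+\tilde c)\wedge H\big).$$

For $V:\mathcal X\to[0,1]$, write $V^x(o)=V(x\oplus o)$.

Set $J=\lceil\log_2H\rceil$, $I=3J+5$ and $\gamma=1/(2I)$. Given outcome laws $\mu=(\mu_e)$, *widths* $w_e\ge0$ and an integer $0\le i\le I$, define

$$\mathcal Q_i^\mu V(x,a)=\big(\mu_eV^x-i\gamma\operatorname{Var}_{\mu_e}V^x-iw_e\big)^+,\qquad \mathcal T_i^\mu V(x)=\min_a\mathcal Q_i^\mu V(x,a).$$

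Here $e=(s,a)$, and $\mu_eV^x$ denotes expectation. By backward induction, $(\mathcal T_0^P)^H\ell(x_1)=\min_\pi\mathbb E_\pi\ell(x_{H+1})$ for any terminal loss $\ell:\mathcal X\to[0,1]$, with the minimum over all history-dependent policies.

The *discrepancy* between two laws on a $[0,1]$-valued function $\varphi$ is

$$\Delta(p',p;\varphi)=|p'\varphi-p\varphi|+\tfrac12|\operatorname{Var}_{p'}\varphi-\operatorname{Var}_p\varphi|-\gamma\operatorname{Var}_p\varphi .$$

It is always less than $2$. We say that $\mu'$ *tracks* $\mu$ on $V$ if $\Delta(\mu'_e,\mu_e;V^x)\le w_e$ for all $(x,a)$.

**Lemma 4.1.** *The backups take values in $[0,1]$. They are nondecreasing in $V$ and nonincreasing in $i$ and $w$. If $\mu'$ tracks $\mu$ on $V$, then*

$$\mathcal Q^\mu_{i+1}V\le\mathcal Q^{\mu'}_iV\le\mathcal Q^\mu_{i-1}V\qquad(1\le i<I).$$

Thus one model can be exchanged for another at the price of one extra unit of bonus.

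## 5 AN EFFICIENT AND MINIMAX OPTIMAL ALGORITHM CVaR-DPS

### 5.1 Subproblems and Data Blocks

Assume $\bar\varepsilon>0$, and set

$$\eta_1=\frac{\varepsilon_1}{20},\quad \eta_2=\frac{\bar\varepsilon}{20},\quad \tau'=\tau-\frac{\zeta\varepsilon_1}{2H},\quad \frac1\xi=\Big\lceil\frac{H}{\eta_1\wedge\eta_2}\Big\rceil,\quad M_1=\frac H{\eta_1},\quad M_2=\frac H{\alpha\eta_2}.$$

Let $Z=SAHM_1M_2/\delta$ and $L=\lceil c_0\log Z\rceil$, where $\delta$ is the failure probability and $c_0$ is a large absolute constant.

A *candidate* $\theta=(t,\nu)\in\mathcal Y^2$, with $\nu\le\tau'$, is a guess of the optimal cost and of the VaR. It defines two criteria and their targets:

$$G_1(x)=\frac u{\eta_1},\quad t_1=\frac t{\eta_1},\qquad G_2(x)=\frac{(y-\nu)^+}{\alpha\eta_2},\quad t_2=\frac{\tau'-\nu}{\eta_2}.$$

Both $G_i$ and $t_i$ lie in $[0,M_i]$. Put

$$v_\theta=\sum_{i=1}^2M_i(t_i+10),\qquad \kappa_i=\frac{M_i}{v_\theta}\le\frac1{t_i+10}.$$

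Let $\Lambda$ be the grid on $[0,1]$ with spacing $2^{-\lceil\log_2(M_1+M_2)\rceil}$. The algorithm uses only the terminal losses

$$\ell_{\theta,\lambda}=\frac{\lambda G_1+(1-\lambda)G_2}{v_\theta}\in[0,1],\qquad\lambda\in\Lambda .$$

The successive outcomes of each pair $e$ are divided into *blocks* $b=(e,k)$, for $0\le k<L$. Block $b$ consists of $J+2$ *groups*, each of $n_b=2^k$ outcomes. It has a width $w_b$, initially $w_b^0=10L/(\gamma n_b)$.

The algorithm runs in rounds. At the start of a round, the last completed block of each pair becomes its *active* block for that round, and supplies $w_e$. Within the active blocks, let

- $B_j$ be the empirical laws of group $j$;
- $R_j$ be the empirical laws of groups $j,\dots,J+2$ pooled together.

A pair with no completed block has width $2$, and all its empirical laws equal a fixed point mass.

### 5.2 Phase I: Optimistic Candidate Selection

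Abbreviate

$$\mathcal R_j=\mathcal T^{R_j}_{3j-2},\qquad \mathcal B_j=\mathcal T^{B_j}_{3j-1},\qquad \mathcal R'_j=\mathcal T^{R_j}_{3j}.$$

At the start of the round, compute $\underline V(\ell)=\mathcal R_1^H\ell(x_1)$ for every loss. Call $\theta$ *plausible* if

$$v_\theta\,\underline V(\ell_{\theta,\lambda})\le\lambda t_1+(1-\lambda)t_2\qquad\text{for all }\lambda\in\Lambda. \tag{2}$$

Select a plausible candidate with the smallest $t$. This phase uses no episodes.

### 5.3 Phase II: Dyadic Planning

In the planner, the subscript $h$ counts the steps that *remain*. Let $d_j=2^{J-j}$.

**Algorithm 1: PLAN$(\ell)$**

1. Set $U_0=\ell$. For $j=1,\dots,J$ and each odd multiple $h<H$ of $d_j$, set $U_h=\mathcal B_j^{d_j}U_{h-d_j}$.
2. For $j=1,\dots,J+1$, run the *level-$j$ checks*. They require both $B_j$ and $R_{j+1}$ to track $R_j$ on
$$\mathcal R_j^kU_h\quad\text{and}\quad(\mathcal R'_j)^kU_h,\qquad 0\le h<H,\quad d_{j-1}\mid h,\quad 0\le k<d_{j-1}.$$
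3. If a check fails at some pair, double the width of that pair's active block and return to step 1. Widths are never reset.
4. Return the deterministic policy $\pi_h(x)\in\arg\min_a\mathcal Q^{B_{J+1}}_{3J+2}U_{h-1}(x,a)$, for $1\le h\le H$, with a fixed rule for ties.

For given active blocks and widths, $U_h$ depends only on groups $1,\dots,j-1$ whenever $d_{j-1}\mid h$. Likewise, the returned policy does not depend on group $J+2$.

### 5.4 Phase III: Evaluation and Mixing

To *test* a weight $\lambda$, run PLAN$(\ell_{\theta,\lambda})$ and execute its policy for $m=\lceil16Lv_\theta\rceil$ episodes. With $\widehat G_i$ the sample mean of $G_i(x_{H+1})$, the policy's *scores* are

$$\sigma_i=(1-2\kappa_i)\widehat G_i-t_i,\qquad i=1,2.$$

Call the test *positive* if $\sigma_1>\sigma_2$. The scores of a mixture are the weighted averages of its components' scores.

**Algorithm 2: CVaR-DPS.** Repeat the following for at most $SAL^7$ rounds.

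1. Update the active blocks and select $\theta$ as in Phase I.
2. Test $\lambda=0$ and $\lambda=1$. If the first is positive and the second is not, bisect on $\Lambda$ until two adjacent weights have this property.
3. If a mixture of at most two policies tested in this round has both scores at most $3$, return it.

If no candidate is plausible, or the rounds run out, return any policy.

## 6 THEORETICAL GUARANTEES OF ALGORITHM CVaR-DPS

**Theorem 6.1** (Sample Complexity Upper Bound). *Let $\delta\in(0,1)$. Suppose the instance has a known margin $\zeta\ge0$, and $\bar\varepsilon>0$. With probability at least $1-\delta$, CVaR-DPS returns an $(\varepsilon_1,\varepsilon_2)$-solution after*

$$\mathcal O\!\left(L^8\,SAH\left[\frac{f^*+\varepsilon_1}{\varepsilon_1^2}+\frac{\tau+\bar\varepsilon}{\alpha\bar\varepsilon^2}\right]\right)$$

*episodes. It does not need to know $f^*$. Its running time is polynomial in $S,A,H,1/\alpha,1/\varepsilon_1,1/\bar\varepsilon$ and $\log(1/\delta)$.*

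The choice $\zeta=0$, $\varepsilon_1=\varepsilon_2=\varepsilon$ applies to every feasible instance. For $\varepsilon<\tau$, it improves even the first term of the earlier upper bound by a factor of at least $SH^2/\alpha$, up to logarithms. The choice $\varepsilon_2=0$ gives exact feasibility in $\widetilde{\mathcal O}(SAH^3\tau/(\alpha\zeta^2\varepsilon_1^2))$ episodes.

*Proof sketch.* The checks guarantee that the planned policy attains the optimistic value on the last group of data, after only $\mathcal O(\log H)$ exchanges of model. The whole run contains $\widetilde{\mathcal O}(SA)$ changes of blocks and widths. A union bound over these changes gives $\sum_bn_bw_b=\widetilde{\mathcal O}(SA)$. A round that does not stop must visit pairs whose widths have a large sum, so there are $\widetilde{\mathcal O}(SA)$ rounds. Each costs $\widetilde{\mathcal O}(v_\theta)$ episodes, and optimism gives $t\le f^*+\varepsilon_1$. □

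## 7 LOWER BOUNDS FOR CVaR-CONSTRAINED RL

Throughout this section, let

$$S\ge6,\quad A\ge2,\quad H\ge3,\quad \tau\le(H-2)/2,\quad \varepsilon_1,\varepsilon_2\le H/2000.$$

An algorithm *solves a class within $K$ episodes* if, on every instance in the class, with probability at least $7/8$ it returns an $(\varepsilon_1,\varepsilon_2)$-solution after at most $K$ episodes.

**Theorem 7.1** (Sample Complexity Lower Bound). *Let $\alpha\in(0,1]$, $0\le\zeta\le\tau$, $0\le F\le(H-2)/2$ and $\bar\varepsilon>0$. Solving the feasible instances with margin $\zeta$ and $f^*\le F$ requires*

$$K=\Omega\!\left(SAH\left[\frac{F+\varepsilon_1}{\varepsilon_1^2}+\frac{\tau+\bar\varepsilon}{\alpha\bar\varepsilon^2}\right]\right).$$

By Markov's inequality, the same bound holds for the worst-case expected number of episodes when $\delta\le1/16$. In particular, it extends the earlier lower bound to arbitrarily small $\alpha$.

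**Theorem 7.2** (Failure of the Ordinary Slater Condition). *Let $\alpha\le1/2$, $\tau>0$ and $\varepsilon_2=0$. The class of instances in which some policy has CVaR at most $\tau/2$ cannot be solved within any finite $K$.*

*Proof sketch.* Both results use parallel bandit states, as in Dann & Brunskill (2015) and Anonymous (2027). A loss of size $H-2$ occurs with probability about $\alpha\tau/H$, and one hidden action per state makes it slightly less likely. A costly fallback supplies the margin. A near-optimal policy can use the fallback only with probability $\mathcal O(\varepsilon_1/H)$, so it must find most hidden actions. In Theorem 7.2 the fallback is strictly feasible, but mixing in a little of it creates no slack. □

## 8 CONCLUSION AND FUTURE WORK

In the range of Section 7, our bounds determine the sample complexity of CVaR-constrained RL up to logarithmic factors. They also show that a margin changes the rate only when the constraint tolerance is below $\zeta\varepsilon_1/H$. We have not optimized the logarithms or evaluated the algorithm empirically. Sharp logarithmic factors and many simultaneous constraints are left for future work.

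## REFERENCES

Anonymous. PAC sample complexity of CVaR-constrained reinforcement learning. Submission to *ICLR*, 2027.

O. Bastani, J. Y. Ma, E. Shen, and W. Xu. Regret bounds for risk-sensitive reinforcement learning. *NeurIPS*, 2022.

N. Bäuerle and J. Ott. Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 74, 2011.

Y. Chen. Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960, 2026.

Z. Chen, C. Lu, and Z. Zhang. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

Y. Chow, M. Ghavamzadeh, L. Janson, and M. Pavone. Risk-constrained reinforcement learning with percentile risk criteria. *JMLR*, 18, 2018.

C. Dann and E. Brunskill. Sample complexity of episodic fixed-horizon reinforcement learning. *NeurIPS*, 2015.

C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.

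P. M. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 24, 1994.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

C. Liu, Y. Li, and L. F. Yang. Near-optimal sample complexity for online constrained MDPs. *NeurIPS*, 2025. arXiv:2602.15076.

K. Ren, T. Ni, and M. Kamgarpour. A unified approach to risk-constrained reinforcement learning. arXiv:2612.07728, 2026.

R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.

S. Vaswani, L. F. Yang, and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*, 2022.

K. Wang, N. Kallus, and W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. *ICML*, 2023.

Z. Zhang, Y. Chen, J. D. Lee, and S. S. Du. Settling the sample complexity of online reinforcement learning. *COLT*, 2024. arXiv:2307.13586.

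# Appendix

## NOTATION

Call a quantity *polynomial* if it is at most $(ZL)^c$ for an absolute constant $c$ independent of $c_0$. Finitely many such quantities occur below. We fix $c_0$ so large that each is less than $\delta2^L/100$.

These quantities include $|\mathcal X|$, the number of losses, the number $N=SAL$ of blocks, and the largest possible number of steps in a run. In particular, $J+2\le L$, each round has at most $L$ tests, and the last block of a pair is never completed.

We draw in advance an i.i.d. sequence of outcomes for each pair, independently across pairs. Each visit reveals the next entry. All blocks are therefore defined, whether or not the run observes them.

## A BACKUPS AND CONCENTRATION

*Proof of Lemma 4.1.* Let $0\le\beta\le1/2$. The derivative of $p\varphi-\beta\operatorname{Var}_p\varphi$ with respect to $\varphi(o)$ is $p(o)[1-2\beta(\varphi(o)-p\varphi)]\ge0$. This gives monotonicity in $V$. The range and the other monotonicity claims are immediate.

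Since $i\gamma\le1/2$, tracking implies, for $\varphi=V^x$,

$$\big|(\mu'_e\varphi-i\gamma\operatorname{Var}_{\mu'_e}\varphi)-(\mu_e\varphi-i\gamma\operatorname{Var}_{\mu_e}\varphi)\big|\le\gamma\operatorname{Var}_{\mu_e}\varphi+w_e .$$

Subtract $iw_e$ and take positive parts. □

We use Bernstein's inequality in the following form. If $n$ i.i.d. centered variables have variance at most $\sigma^2$ and absolute value at most $M$, their mean exceeds $r$ in absolute value with probability at most $2\exp(-nr^2/(2\sigma^2+2Mr/3))$.

The same bound holds for sampling without replacement. Indeed, sampling without replacement does not increase the expectation of a continuous convex function of the sum (Hoeffding, 1963, Theorem 4).

**Lemma A.1** (Discrepancy Tail). *Let $p'$ be the empirical law of at least $n$ draws. Suppose they are i.i.d. from $p$, or are drawn without replacement from a population with empirical law $p$. For fixed $\varphi$ with values in $[0,1]$ and $a>0$,*

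$$\Pr\big(\Delta(p',p;\varphi)>a\big)\le4e^{-\gamma na/10}.$$

*Proof.* Put $D=\varphi-p\varphi$, $\sigma^2=pD^2$ and $r=(\gamma\sigma^2+a)/2$. Both $D$ and $D^2-\sigma^2$ are centered, are bounded by $1$, and have variance at most $\sigma^2\le2r/\gamma$. By Bernstein's inequality, both empirical means lie in $[-r,r]$, except with probability $4e^{-\gamma nr/5}\le4e^{-\gamma na/10}$.

In that case $|\operatorname{Var}_{p'}\varphi-\sigma^2|\le r+(p'D)^2\le2r$. Hence $\Delta\le2r-\gamma\sigma^2=a$. □

**Lemma A.2** (Optimism). *With probability at least $1-\delta/3$, in every round and for every loss, $\underline V(\ell)\le\min_\pi\mathbb E_\pi\ell(x_{H+1})$.*

*Proof.* The functions $V_k=(\mathcal T_0^P)^k\ell$ are deterministic. Apply Lemma A.1 with $a=w_b^0$ to every block, loss, $k<H$ and $x$. There are polynomially many events, each of failure probability at most $4e^{-L}$.

When none fails, $R_1$ always tracks $P$ on every $V_k$. Lemma 4.1 gives $\mathcal R_1V_k\le V_{k+1}$, and monotonicity gives $\mathcal R_1^H\ell\le V_H$. □

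## B ANALYSIS OF DYADIC PLANNING

### B.1 Value on the Last Group

Fix a completed call of PLAN$(\ell)$, with its final widths and its policy $\pi$. Define

$$\mathcal V_hV(x)=\mathcal Q^{R_{J+2}}_{3J+4}V(x,\pi_h(x)).$$

**Lemma B.1.** *Deterministically, $\mathcal V_H\cdots\mathcal V_1\ell\le\mathcal R_1^H\ell$.*

*Proof.* By Lemma 4.1, every function $V$ checked at level $j$ satisfies

$$\mathcal Q^{R_{j+1}}_{3j+1}V\le\mathcal Q^{R_j}_{3j}V\le\mathcal Q^{B_j}_{3j-1}V\le\mathcal Q^{R_j}_{3j-2}V. \tag{3}$$

Minimize over actions. Apply the first two inequalities to the iterates of $\mathcal R'_j$, and the third to the iterates of $\mathcal R_j$. Monotonicity and induction on $k$ give, for $d_{j-1}\mid h$ and $k\le d_{j-1}$,

$$\mathcal R_{j+1}^kU_h\le(\mathcal R'_j)^kU_h\le\mathcal B_j^kU_h\le\mathcal R_j^kU_h. \tag{4}$$

We now prove, for $j=J,J-1,\dots,0$, that

$$\mathcal V_{h+k}\cdots\mathcal V_{h+1}U_h\le\mathcal R_{j+1}^kU_h\qquad\text{whenever } d_j\mid h,\ \ 1\le k\le\min\{d_j,H-h\}. \tag{5}$$

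*Base case.* For $j=J$ we have $k=1$. Evaluate (3) at level $J+1$ at the greedy action. This gives $\mathcal V_{h+1}U_h\le\mathcal B_{J+1}U_h\le\mathcal R_{J+1}U_h$.

*Induction step.* Assume (5) for $j$. Let $d=d_j$, $d_{j-1}\mid h$ and $k\le\min\{2d,H-h\}$. If $k\le d$, the claim for $j-1$ follows from (5) and (4).

If $k>d$, then $h+d<H$, and (5) and (4) give

$$\mathcal V_{h+d}\cdots\mathcal V_{h+1}U_h\le\mathcal R_{j+1}^dU_h\le\mathcal B_j^dU_h=U_{h+d}\le\mathcal R_j^dU_h .$$

Now apply (5) at $h+d$:

$$\mathcal V_{h+k}\cdots\mathcal V_{h+1}U_h\le\mathcal R_{j+1}^{k-d}U_{h+d}\le\mathcal R_{j+1}^{k-d}\mathcal R_j^dU_h\le\mathcal R_j^kU_h .$$

The last step applies (3) to $\mathcal R_j^{k'}U_h$ for $d\le k'<k$. This completes the induction.

Take $j=0$, $h=0$ and $k=H$ in (5). □

### B.2 Value in the True MDP

For the analysis only, give each block an *auxiliary width* $w'_b$, initially $w_b^0$. Whenever $w_b$ exceeds $w'_b$, raise $w'_b$ to $w_b$. A pair with no active block has auxiliary width $2$.

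After each call of PLAN, compute with the auxiliary widths

$$W_0=\ell,\qquad W_h(x)=\mathcal Q^P_IW_{h-1}(x,\pi_h(x)).$$

The *level-$(J+2)$ checks* require $R_{J+2}$ to track $P$ on $W_0,\dots,W_{H-1}$, again with the auxiliary widths. While one fails, double the offending $w'_b$ and recompute. This terminates because discrepancies are less than $2$.

The auxiliary widths do not affect the algorithm. They are determined by $P$ and the observed past. Define the *uncertainty* of an episode that plays $e_1,\dots,e_H$ as

$$X=\min\Big\{1,\ I\sum_{k=1}^Hw'_{e_k}\Big\}.$$

**Lemma B.2.** *Let $\psi(r)=r-r^2/2$. The policy returned by PLAN$(\ell)$ satisfies*

$$\mathbb E_\pi\psi(\ell(x_{H+1}))\le\underline V(\ell)+2\,\mathbb E_\pi X .$$

*Proof.* Since $I-1=3J+4$ and $w'\ge w$, Lemma 4.1 gives $W_h\le\mathcal V_hW_{h-1}$. By Lemma B.1, $W_H\le\mathcal R_1^H\ell$. Widths have only increased since the round began, so $W_H(x_1)\le\underline V(\ell)$.

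On $[0,1]$, the function $\psi$ is nondecreasing and $1$-Lipschitz. Let $e$ be the pair played at $x$ with $h$ steps remaining, and let $\varphi=W_{h-1}^x$. Since $I\gamma=1/2$,

$$P_e\varphi\le W_h(x)+\tfrac12\operatorname{Var}_{P_e}\varphi+Iw'_e .$$

Therefore

$$P_e\psi(\varphi)=\psi(P_e\varphi)-\tfrac12\operatorname{Var}_{P_e}\varphi\le\psi(W_h(x))+Iw'_e .$$

It follows that $\psi(W_{H+1-k}(x_k))-I\sum_{i<k}w'_{e_i}$ is a supermartingale for $1\le k\le H+1$.

Let $T$ be the first $k\le H$ with $I\sum_{i\le k}w'_{e_i}>1$, and let $T=H+1$ if there is none. This is a stopping time, because $x_k$ determines $e_k$. Both $I\sum_{i<T}w'_{e_i}$ and $\mathbb 1\{T\le H\}$ are at most $X$. Optional stopping gives

$$\mathbb E\psi(\ell(x_{H+1}))\le\mathbb E\psi(W_{H+1-T}(x_T))+\Pr(T\le H)\le W_H(x_1)+2\,\mathbb EX .\qquad\square$$

### B.3 Total Width

**Lemma B.3.** *With probability at least $1-\delta/3$, the final auxiliary widths satisfy $\sum_bn_bw'_b=\mathcal O(SAL^5)$.*

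*Proof.* A *configuration* specifies the active blocks and all widths of both kinds. It changes by three types of move: activating a block, doubling some $w_b$ (and raising $w'_b$ if needed), and doubling some $w'_b$.

Each block is activated at most once. Each width is doubled at most $L$ times, since it starts above $2^{1-L}$ and is doubled only when below $2$. A run therefore makes at most $3NL$ moves. Call any sequence of at most $3NL$ moves a *record*. There are at most $(3N+1)^{3NL}\le e^{3NL^2}$ records.

*Fix a record and a level $j\le J+2$.* Consider every configuration along the record in which block $b$ is active, and every loss. Each such choice defines level-$j$ checks for $b$ as functions of the pre-drawn data, whether or not the run performs them. Let $D_{b,j}$ be the maximum of $0$ and all the discrepancies in these checks. Their number is at most a polynomial quantity $m_0$.

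We next choose a conditioning that makes the $D_{b,j}$ independent over $b$.

- If $j\le J+1$, condition, in every block, on groups $1,\dots,j-1$ and on the unordered multiset of the remaining outcomes. This fixes $R_j$ and all $U_h$ with $d_{j-1}\mid h$, and hence all checked functions. The splits into group $j$ and the later groups are uniform and independent across blocks. Each part is a sample without replacement of size at least $n_b$.
- If $j=J+2$, condition on groups $1,\dots,J+1$ of every block. This fixes the policies and all $W_h$. The last groups remain independent i.i.d. samples.

In both cases, Lemma A.1 shows that $Y_b=\gamma n_bD_{b,j}/10$ conditionally satisfies $\Pr(Y_b>r)\le4m_0e^{-r}$ for $r>0$. Integrating gives $\mathbb Ee^{Y_b/2}\le1+4m_0\le e^L$. By conditional independence,

$$\Pr\Big(\sum_bY_b>10NL^2\Big)\le e^{NL-5NL^2}\le e^{-4NL^2}.$$

Take a union bound over records and levels. With probability at least $1-(J+2)e^{-NL^2}\ge1-\delta/3$, all of them satisfy

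$$\sum_bn_bD_{b,j}\le100NL^2/\gamma .$$

*Apply this to the record of the actual run.* A width is doubled only when it is below one of the discrepancies just counted. Hence $w'_b\le w_b^0+2\sum_jD_{b,j}$, and

$$\sum_bn_bw'_b\le\frac{10NL+200(J+2)NL^2}{\gamma}=\mathcal O(SAL^5).\qquad\square$$

## C PAC GUARANTEE AND TOTAL SAMPLE COMPLEXITY (PROOF OF THEOREM 6.1)

**Evaluation errors.** Condition on the past at the start of a test. Its $m$ episodes are then i.i.d. Write $\bar G_i=\mathbb E_\pi G_i(x_{H+1})$ and $r=\kappa_i\bar G_i+1$.

The variable $G_i(x_{H+1})$ has range at most $v_\theta$ and variance at most $M_i\bar G_i\le v_\theta r$. Bernstein's inequality gives $|\widehat G_i-\bar G_i|\le r$, except with probability $2e^{-m/(3v_\theta)}\le2e^{-L}$. This implies

$$(1-3\kappa_i)\bar G_i-t_i-1\ \le\ \sigma_i\ \le\ (1-\kappa_i)\bar G_i-t_i+1. \tag{6}$$

Call the test *uncertain* if $v_\theta\mathbb E_\pi X>1/2$. Then $m\mathbb E_\pi X\ge8L$. By the multiplicative Chernoff bound, its realized uncertainties sum to at least $4L$, except with probability $e^{-L}$.

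There are polynomially many tests, so these statements hold for all of them with probability at least $1-\delta/3$. From now on, assume them and the conclusions of Lemmas A.2 and B.3.

**A good candidate is always plausible.** Let $\pi^\circ$ follow $\pi'$ of Definition 3.2 with probability $\varepsilon_1/(2H)$, and $\pi^*$ otherwise. Both $f$ and $g_\nu$ are affine in mixtures, so

$$f(\pi^\circ)\le f^*+10\eta_1,\qquad \mathrm{CVaR}_\alpha(C^{\pi^\circ})\le\tau' .$$

Rounding costs down cannot increase either quantity.

For the rounded risk under $\pi^\circ$, the function minimized in (1) is piecewise linear with breakpoints in $\mathcal Y$. It is nonincreasing below $0$ and increasing above $H$. It therefore has a minimizer $\nu^\circ\in\mathcal Y$, and $\nu^\circ\le\tau'$ because the minimum is at most $\tau'$.

Let $t^\circ$ be the smallest grid point at least $f(\pi^\circ)$. For the candidate $(t^\circ,\nu^\circ)$, the policy $\pi^\circ$ has $\bar G_i\le t_i$ for both $i$. By Lemma A.2, this candidate satisfies (2) in every round. Hence every selected candidate satisfies

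$$t\le f^*+11\eta_1,\qquad v_\theta=\mathcal O\!\left(H\left[\frac{f^*+\varepsilon_1}{\varepsilon_1^2}+\frac{\tau+\bar\varepsilon}{\alpha\bar\varepsilon^2}\right]\right). \tag{7}$$

**An accepted mixture is a solution.** Its components share one candidate. Averaging (6) gives $(1-3\kappa_i)\bar G_i\le t_i+4$ for the mixture. Since $\kappa_i(t_i+7)\le1$, this implies $\bar G_i\le t_i+7$.

Undoing the rounding adds at most $H\xi\le\eta_1\wedge\eta_2$ to each cumulative cost, on every trajectory. CVaR is monotone and commutes with adding a constant. By (1) and (7), the output $\hat\pi$ therefore satisfies

$$f(\hat\pi)\le t+8\eta_1\le f^*+\varepsilon_1,\qquad \mathrm{CVaR}_\alpha(C^{\hat\pi})\le\tau'+8\eta_2\le\tau+\varepsilon_2 .$$

**A round without uncertain tests stops.** Write $\lambda_1=\lambda$ and $\lambda_2=1-\lambda$. By convexity,

$$v_\theta\ell_{\theta,\lambda}^2\le\sum_i\lambda_iG_i^2/v_\theta\le\sum_i\lambda_i\kappa_iG_i .$$

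Lemma B.2 and (2) then give

$$\sum_i\lambda_i\big[(1-\kappa_i)\bar G_i-t_i\big]\le2v_\theta\mathbb E_\pi X\le1 .$$

By (6), each tested policy satisfies $\lambda\sigma_1+(1-\lambda)\sigma_2\le2$ at its own weight.

If the test at $0$ is not positive, or the test at $1$ is positive, that policy has both scores at most $2$. Otherwise, bisection finds adjacent weights $\lambda<\lambda'$ such that the first test is positive and the second is not. Some mixture of their policies has $\sigma_1=\sigma_2$.

We always have $|\sigma_1-\sigma_2|\le M_1+M_2$, and $\lambda'-\lambda\le1/(M_1+M_2)$. So both policies satisfy $\lambda\sigma_1+(1-\lambda)\sigma_2\le3$. The common score of the mixture is thus at most $3$, and the round stops.

**Number of rounds.** At most $N$ rounds complete a block. Call the other rounds *ordinary*.

In an ordinary round, visits to a pair with active block $b=(e,k)$ fall into block $(e,k+1)$, which has $2(J+2)n_b$ entries. Visits to a pair with no active block fall into its first block, which has $J+2$ entries. By Lemma B.3, the total uncertainty over all ordinary rounds is at most

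$$2I(J+2)\Big(SA+\sum_bn_bw'_b\Big)=\mathcal O(SAL^7).$$

Each ordinary round that does not stop has an uncertain test, and so contributes at least $4L$. The algorithm therefore stops within $\mathcal O(SAL^6)$ rounds. This is below the cap $SAL^7$ when $c_0$ is large.

A round uses $\mathcal O(L^2v_\theta)$ episodes, so (7) gives the stated sample complexity.

**Running time.** The sets of outcomes, augmented states and losses have size polynomial in the parameters listed in the theorem. PLAN restarts at most $NL$ times in the whole run. The mixture search solves linear inequalities in one variable for each pair of tested policies. □

## D PROOFS FOR SECTION 7: LOWER BOUNDS

Let $D=H-2\ge H/3$ and $n=S-5\ge S/6$. The states are $s_1$, a fallback state, $n$ bandit states, and three absorbing states called *safe*, *risky* and *costly*. The risky state has risk cost $1$ per step, and the costly state has performance cost $1$ per step. Other costs are zero unless stated otherwise.

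At $s_1$, an *entering* action leads to a uniformly random bandit state. Every other action leads to the fallback state.

Bandit state $i$ has a hidden action $j_i$. That action leads to a designated *bad* absorbing state with probability $p$. The other actions do so with probability $p'$, where $0\le p<p'\le3/4$. All remaining probability goes to the safe state. The absorbing state is occupied for $D$ steps.

For a policy, let $\rho$ be its probability of using the fallback. Let $\omega$ be its probability of missing the hidden action, conditional on entering.

**Lemma D.1.** *Suppose that, for every choice of hidden actions, with probability at least $7/8$ an algorithm returns within $K$ episodes a policy with $\rho<1$ and $\omega\le1/8$. Then*

$$K\ge\frac{nA\,p'}{1024\,(p'-p)^2}.$$

*Proof.* Stop the algorithm after $K$ episodes, with an arbitrary output if necessary. Draw $\hat a_i$ from the output policy's law of the second action, conditional on reaching bandit state $i$. Choose it arbitrarily if that law is undefined. For uniformly random $i$ and hidden actions,

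$$\Pr(\hat a_i=j_i)\ge(7/8)^2>3/4 .$$

Fix $i$ and the other hidden actions. Let $\Pr_j$ denote the law when $j_i=j$. Let $\Pr_0$ denote the law when all actions at $i$ have parameter $p'$. If $N_j$ counts the plays of action $j$ at state $i$, then $\sum_j\mathbb E_0N_j\le K/n$.

Let $\mathrm{kl}$ be the Bernoulli relative entropy, and put $T=1/(32\,\mathrm{kl}(p,p'))$. The event $\{\hat a_i=j\}\cup\{N_j>T\}$ is determined by the first $\lfloor T\rfloor$ outcomes of $(i,j)$ and by independent randomness with the same law under $\Pr_0$ and $\Pr_j$. Pinsker's and Markov's inequalities give

$$\Pr\nolimits_j(\hat a_i=j)\le\Pr\nolimits_0(\hat a_i=j)+\frac{\mathbb E_0N_j}{T}+\sqrt{\frac{T\,\mathrm{kl}(p,p')}2}.$$

Average over $j$, $i$ and the other hidden actions to obtain

$$\frac34\le\frac1A+\frac K{nAT}+\frac18 .$$

Since $A\ge2$, this gives $K\ge nAT/8$. Finally,

$$\mathrm{kl}(p,p')\le\frac{(p'-p)^2}{p'(1-p')}\le\frac{4(p'-p)^2}{p'}.\qquad\square$$

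*Proof of Theorem 7.1.* We use one family of instances for each term.

*Constraint term.* Let one action enter, and let the bad state be the risky state. Put

$$\Gamma=96\bar\varepsilon,\qquad p=\frac{\alpha\tau}D,\qquad p'=\frac{\alpha(\tau+\Gamma)}D .$$

Since $\bar\varepsilon\le3H/4000$, we have $\Gamma\le D/4$ and $p'\le3\alpha/4$. The fallback leads to the risky state with probability $\alpha(\tau-\zeta)/D\le1/2$, and to the costly state otherwise.

Under every policy, $C^\pi\in\{0,D\}$ and $\Pr(C^\pi=D)\le\alpha$. Thus $\nu=0$ minimizes (1), and

$$\mathrm{CVaR}_\alpha(C^\pi)=\tau-\rho\zeta+(1-\rho)\Gamma\omega,\qquad f(\pi)\ge\rho D/2 .$$

Entering and playing the hidden actions is feasible, so $f^*=0$. The fallback policy has $g_0=-\zeta$, so the instance has margin $\zeta$.

Every solution has $\rho\le6\varepsilon_1/H\le1/2$ and $(1-\rho)\Gamma\omega\le\varepsilon_2+\rho\zeta\le6\bar\varepsilon$. Hence $\omega\le1/8$. Lemma D.1 gives

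$$K\ge\frac{nAD(\tau+\Gamma)}{1024\,\alpha\Gamma^2}=\Omega\!\left(\frac{SAH(\tau+\bar\varepsilon)}{\alpha\bar\varepsilon^2}\right).$$

*Objective term.* Let all actions enter, and let the bad state be the costly state. Put $p=F/D$ and $p'=(F+8\varepsilon_1)/D\le3/4$.

The risk is identically zero, so the instance has margin $\tau\ge\zeta$. Also $f(\pi)=F+8\varepsilon_1\omega$. Thus $f^*=F$, and every solution has $\omega\le1/8$. Lemma D.1 gives $K=\Omega(SAH(F+\varepsilon_1)/\varepsilon_1^2)$.

The larger of the two bounds is at least half their sum. □

*Proof of Theorem 7.2.* Use the first family with an arbitrary $\Gamma\in(0,D/4]$ and two changes. The fallback now leads to the costly state with certainty, and that state also has risk cost $\tau/(2D)$ per step.

The fallback policy has cumulative risk exactly $\tau/2$, so every instance belongs to the class. As before, $f^*=0$. Every solution therefore has $\rho\le\varepsilon_1/D\le1/8$.

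Fix a solution $\pi$, and toss an independent coin with success probability $2\alpha$. Let $E$ be the event that either the risky state is reached, or the fallback is used and the coin succeeds. Then $\Pr(E)\le3\alpha/4+2\alpha\rho\le\alpha$.

The minimum in (1) is attained at some $\nu\ge0$, and $C^\pi\mathbb 1_E\le\nu\mathbb 1_E+(C^\pi-\nu)^+$. Hence

$$\mathrm{CVaR}_\alpha(C^\pi)\ge\frac{\mathbb E[C^\pi\mathbb 1_E]}\alpha=(1-\rho)(\tau+\Gamma\omega)+\rho\tau=\tau+(1-\rho)\Gamma\omega .$$

Exact feasibility forces $\omega=0$. Lemma D.1 gives $K\ge nAD\tau/(1024\,\alpha\Gamma^2)$, which tends to infinity as $\Gamma\to0$. □
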